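# Query-Optimal Multi-Batch Reinforcement Learning: The Need for Full Adaptivity or Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many batches reinforcement learning needs when the number of queries is close to the smallest possible. With exact feedback and realizable $d$-dimensional features, Johnson, Pike-Burke and Rebeschini (2024) evaluate a policy using $d$ queries sent one at a time, and prove an $\Omega(\log\log d)$ lower bound on the number of batches $K$. We show that, with deterministic query selection, their algorithm cannot be shortened by even one batch without extra queries. For every $K$ between $d/2$ and $d$, the optimal number of queries is exactly $d+(\lfloor \pi/(2\arccos\gamma)\rfloor-1)(d-K)$, where $\gamma$ is the discount factor. There is also a sharp threshold: a budget of $\alpha d$ queries forces $K=\Omega(d)$ if $\alpha<1/(1-\gamma^2)$, and allows $K=O(\log d)$ otherwise. The lower bounds cover both policy evaluation and best-policy identification. In contrast, a randomized learner evaluates the policy exactly with $d$ queries in $O(\log d)$ batches. Randomness therefore reduces the required adaptivity exponentially, although the feedback contains no noise.

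## 1 Introduction

A reinforcement learning (RL) algorithm spends two resources when it collects data: queries to the environment, and rounds of waiting for feedback. Sending many queries together saves rounds, but some of them may turn out to be redundant. The multi-batch model measures this tension by allowing $n$ queries in $K$ batches, each chosen from the feedback to earlier batches.

**Linear Function Approximation:** We consider discounted Markov Decision Processes (MDPs) whose action-values are linear in known $d$-dimensional features. Each query returns the exact reward and transition distribution. In this setting Zanette (2021) showed that one batch may require exponentially many queries. Johnson, Pike-Burke and Rebeschini (2024), henceforth JPR, showed that a polynomial budget requires $K=\Omega(\log\log d)$. They also gave a learner that solves policy evaluation (PE) exactly with $n=K=d$, for every discount factor.

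**The Cost of a Batch:** These results leave the batch complexity of a $d$-query learner anywhere between $\log\log d$ and $d$. They also do not say whether random query selection helps. We ask:

*How many extra queries does it cost to save a batch? Does the answer depend on whether the learner can randomize?*

**Contributions:** Let $H=1/(1-\gamma)$ be the effective horizon.

- A deterministic learner with $d$ queries needs all $d$ batches. Each batch saved costs $\Theta(\sqrt H)$ queries until $K=d/2$, and we determine this cost exactly. Beyond that point the rate rises to $\Theta(H)$.
- For fixed $\gamma$ and any $\alpha<1/(1-\gamma^2)$, a deterministic learner with $\alpha d$ queries needs $\Omega(d)$ batches. The constant is optimal, and no compact feature set gives a larger one.
- A randomized learner needs only $d$ queries and $O(H\log d)$ batches.

The lower bounds hold for PE and best-policy identification (BPI), under the same realizability assumptions and query mechanisms as in JPR. We use their nested-subspace MDPs. They select the subspaces from a packing, whereas we fit them to the queries using plank theorems. This is precise enough to count individual queries.

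## 2 Preliminaries

An MDP has states $\mathcal S$, action sets $\mathcal A_s$, transitions $p(\cdot|s,a)$ and rewards $r(s,a)\in[-1,1]$. The action-value of a deterministic policy $\pi$ is the unique bounded solution of
$$Q^\pi(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}\,Q^\pi(s',\pi(s')).$$
We write $V^\pi(s)=Q^\pi(s,\pi(s))$ and $V^\star=\sup_\pi V^\pi$. All maps are assumed measurable.

Norms are Euclidean, $\mathcal B$ is the unit ball of $\mathbb R^d$, and $P_L$ is the orthogonal projection onto a subspace $L$. Throughout, $d\ge2$ and, as in JPR, $\sqrt{3/4}<\gamma<1$. Three constants appear in the results:
$$H=\frac1{1-\gamma},\qquad h=\frac1{1-\gamma^2},\qquad c=\Big\lfloor\frac{\pi}{2\arccos\gamma}\Big\rfloor+1.$$
They satisfy $h>4$ and $c\ge4$. As $\gamma\to1$, we have $h\sim H/2$ and $c\sim\pi\sqrt{H/8}$.

## 3 Problem Setting

We use the framework of Zanette (2021), as extended by JPR.

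### 3.1 Policy Evaluation and Best Policy Identification

The learner knows a class of instances and a starting state $\bar s$. In PE, an instance is an MDP with a target policy $\pi$. The learner outputs $\widehat Q$, and its error is $\sup_a|\widehat Q(\bar s,a)-Q^\pi(\bar s,a)|$. In BPI, an instance is an MDP. The learner outputs a policy $\widehat\pi$, and its error is $V^\star(\bar s)-V^{\widehat\pi}(\bar s)$.

A learner is *$(\varepsilon,\delta)$-sound* if, on every instance, its error is below $\varepsilon$ with probability greater than $1-\delta$.

### 3.2 Multi-Batch Learning Model

A query $(s,a)$ returns $r(s,a)$ and $p(\cdot|s,a)$. In PE it also returns $\pi$ on the support of $p(\cdot|s,a)$, and all of $\pi$ is revealed after the last batch.

A *policy-free* batch is an explicit set of queries. A *policy-induced* batch specifies starting states, policies and trajectory lengths, and consists of all pairs these trajectories can reach. Let $n_k$ be the number of queries in batch $k$. A learner *uses $n$ queries and $K$ batches* if it sends at most $K$ batches, with $\sum_k n_k\le n$, on every instance.

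**Definition 3.1.** A learner is *deterministic* if each batch it specifies is a function of the earlier feedback. Its final output may be random.

Queries in Zanette's framework are deterministic. The lower-bound proofs of JPR also treat them this way, since they build the instance in response to the queries.

## 4 Main Results

The feature map $\phi$ is known and takes values in $\mathcal B$.

**Assumption 4.1 (Realizability).** The target policy satisfies $Q^\pi=\phi^\top\theta$ for some $\theta\in\mathcal B$.

**Assumption 4.2 (All-policy realizability).** Every policy $\pi$ satisfies $Q^\pi=\phi^\top\theta^\pi$ for some $\theta^\pi\in\mathcal B$.

**Assumption 4.3 (Full features).** Every line through the origin contains a feature of norm one.

Assumption 4.3 is equivalent to Assumption B.1 of JPR, under which they prove their $d$-query upper bound.

### 4.1 Deterministic Learners

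**Theorem 4.4.** There are problems of each of the following kinds, all satisfying Assumption 4.3:

- PE under Assumption 4.1, with policy-induced or policy-free queries;
- PE and BPI under Assumption 4.2, with policy-free queries,

on which every deterministic $(1,1/2)$-sound learner using $n$ queries and $K\le d$ batches satisfies
$$n\ \ge\ d+(c-2)(d-K),\tag{1}$$
$$n\ \ge\ cK+\frac{\lfloor H\rfloor}{2}\,(d-2K),\tag{2}$$
$$n\ \ge\ h\,\big(d-5\sqrt{Kd}\big).\tag{3}$$

The proof is in Appendix B. The next theorem shows how close these bounds are to optimal. All upper bounds use policy-free queries and are proved in Appendix C.

**Theorem 4.5.** Let $K_0=\lceil h\ln d\rceil$. Under Assumptions 4.1 and 4.3, a deterministic learner solves PE exactly using $K$ batches and

1. $d+(c-2)(d-K)$ queries, if $d/2\le K\le d$;
2. $cK+h(d-2K)+2hK_0$ queries, if $K_0\le K\le d/2$;
3. $hd$ queries, if $K\ge K_0$.

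These learners also solve the BPI problem of Theorem 4.4. Thus (1) is exact for every $K\ge d/2$. Since $h-\lfloor H\rfloor/2<1$, bound (2) is within $d+2hK_0$ of the optimum for $K_0\le K\le d/2$. Bound (3) is asymptotically exact when $K_0\le K=o(d)$.

**Corollary 4.6.** On the problems of Theorem 4.4, the smallest number of batches for a deterministic $(1,1/2)$-sound learner with $\alpha d$ queries is

- exactly $d$, if $\alpha=1$;
- at least $(1-\alpha/h)^2d/25$, if $1<\alpha<h$;
- at most $\lceil h\ln d\rceil$, if $\alpha\ge h$.

### 4.2 Randomized Learners

**Theorem 4.7.** Let $\delta\in(0,1)$. Under Assumptions 4.1 and 4.3, a randomized learner using $d$ queries and $20h\ln(d/\delta)$ batches solves PE exactly with probability greater than $1-\delta$.

For fixed $\gamma$ and $\delta$, the same budget of $d$ queries therefore needs $d$ batches without randomness and $O(\log d)$ batches with it.

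### 4.3 Arbitrary Feature Maps

Changing the feature set can neither raise the threshold $h$ nor remove the advantage of randomization.

**Theorem 4.8.** Suppose Assumption 4.1 holds and the set of features is compact. For every $\eta\in(0,1/2]$, PE is solved exactly by

1. a deterministic learner using $hd/(1-\eta)$ queries and $1+2h^2\eta^{-2}\ln d$ batches;
2. a randomized learner that makes at most $d/(1-\eta)$ queries in expectation and, with probability at least $1-\delta$, sends at most $\lceil2h\eta^{-1}\ln(d/\delta)\rceil$ batches.

### 4.4 Discussion

For $\gamma=0.99$ we have $H=100$, $h\approx50.25$ and $c=12$. For large $d$, the results give the following query counts.

| Batches | Deterministic optimum | Randomized learner |
|---|---|---|
| $d$ | $d$ | $d$ |
| $3d/4$ | $3.5d$ | $d$ |
| $d/2$ | $6d$ | $d$ |
| $d/4$ | between $28d$ and $28.13d$ | $d$ |
| $\sqrt d$ | $(h-o(1))d$ | $d$ |

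The bounds are non-asymptotic, so $\gamma$ may vary. JPR emphasize that their query count does not depend on the horizon. By (1), no deterministic learner with $d-1$ batches has this property, because $c\to\infty$ as $\gamma\to1$. For $H=\sqrt d$ and $K=d/3$, bound (2) gives a polynomial separation in queries: $\Omega(d^{3/2})$ without randomness and $d$ with it.

Our lower bounds concern budgets below $hd$. They do not improve JPR's bound for arbitrary polynomial budgets at fixed $\gamma$. By Theorems 4.5 and 4.7, a linear lower bound on $K$ needs both the restriction on the budget and the restriction to deterministic learners.

### 4.5 Related Works

**Adaptivity in RL.** Erasing information by projecting successor features is due to Zanette (2021). Nested subspaces, and querying within the current null-space, are due to JPR. Our learners solve linear Bellman equations, as in least-squares temporal difference learning (Bradtke and Barto, 1996). Roll-outs from an optimal design (Lattimore et al., 2020) already give approximate evaluation in logarithmically many batches. Our upper bounds add exact recovery with sharp linear budgets. For batched learning with noisy feedback in finite-horizon MDPs, see Zhang et al. (2022) and Qiao and Wang (2023).

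**Randomized designs.** The preprint arXiv:2612.11476 separates deterministic and random non-adaptive designs for optimal-value estimation in noisy linear bandits. That separation is polynomial and concerns samples. Ours concerns batches and arises from bootstrapping.

**Plank theorems.** We use the zone theorem, conjectured by Fejes Tóth and proved by Jiang and Polyanskii (2017), in the form given by Ortega-Moreno (2021a). Our lemma for planes adapts the proof of the complex plank theorem (Ball, 2001; Ortega-Moreno, 2021b; Glazyrin et al., 2021). Approximating every vector of a set by one subspace is also a case of fair PCA. The rounding result of Tantipongpipat et al. (2019) gives another route to a bound of the type (6) below.

## 5 Proof Sketch

A query with feature $x$ and expected successor feature $x^+$ reveals the equation $(x-\gamma x^+)^\top\theta=r$. The learner must collect $d$ independent equations. Since $x^+$ can be any point of $\mathcal B$, the environment may move each query by a distance $\gamma$. If all queries of a batch lie within $\gamma$ of a $j$-dimensional subspace, it can make the batch yield at most $j$ new equations.

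**One, two and three equations.** One query secures one equation. By the zone theorem, any $c-1$ queries lie within $\gamma$ of a line, so securing two equations takes $c\asymp\sqrt H$ queries. We show that any $\lfloor H\rfloor$ queries lie within $\gamma$ of a plane, so securing three takes more than $H$. A learner with $K\ge d/2$ can manage with at most two equations per batch, and a learner with fewer batches cannot. This explains the change of rate at $d/2$.

**Large batches.** Any $m$ queries lie within $\gamma$ of a subspace of dimension about $m/h$, and orthonormal queries require this dimension. This gives the threshold $hd$.

**Why randomness helps.** The subspaces above depend on the entire batch. A fixed instance must answer each query without reference to the others. A fresh random query is very unlikely to lie within $\gamma$ of the span of the preceding equations, as long as that span fills at most a $1/(2h)$ fraction of the remaining dimensions. With high probability every query is then useful, and each batch removes a constant fraction of those dimensions.

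## 6 Conclusion

Near the minimal query budget, deterministic learners need a number of batches linear in $d$, while randomized learners need at most logarithmically many. Two questions remain. The first is the exact deterministic optimum for $K<d/2$, where our bounds have slopes $\lfloor H\rfloor/2$ and $h$. The second is whether exactly $d$ random queries in $O(\log d)$ batches suffice for every feature map.

## A Approximating a Batch by a Subspace

### A.1 Preliminaries

Let $J(m)$ be the smallest integer $j$ such that any $m$ vectors of norm at most one, in any finite-dimensional Euclidean space, lie within distance $\gamma$ of a subspace of dimension at most $j$.

By scaling, it suffices to consider unit vectors. The function $J$ is nondecreasing and $J(0)=0$. Taking sums of subspaces gives $J(m+m')\le J(m)+J(m')$. We may also look for the subspace in a larger ambient space, since projecting it onto the span of the vectors increases neither its dimension nor any of the distances.

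**Lemma A.1** (Jiang and Polyanskii, 2017; Ortega-Moreno, 2021a, Theorem 1.3). For any unit vectors $x_1,\dots,x_m$ in a real Hilbert space, there is a unit vector $u$ with $|x_i^\top u|\ge\sin(\pi/(2m))$ for all $i$.

### A.2 A plank lemma for planes

**Lemma A.2.** Let $x_1,\dots,x_m$ be unit vectors in a Euclidean space, and let $t_i\ge0$ satisfy $\sum_i t_i\le1$. There is a subspace $L$ of dimension at most two with $\operatorname{dist}(x_i,L)\le1-t_i$ for all $i$.

The proof uses the classical quadratic parametrization of isotropic vectors in $\mathbb C^3$. This reduces the claim to the one-variable maximum-principle argument of Ortega-Moreno (2021b) and Glazyrin et al. (2021).

*Proof.* Discard zero weights and scale up the others, so that $t_i>0$ and $\sum_i t_i=1$. We may assume that $m\ge2$ and that the space has dimension at least three. Choose a two-dimensional subspace $L$ maximizing
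$$F(L)=\prod_i\|P_Lx_i\|^{t_i}.$$
The maximum exists by compactness. It is positive, because some vector is orthogonal to none of the $x_i$. We prove the claim for $i=1$; the argument for the other indices is the same.

Suppose $x_1\notin L$. Take an orthonormal basis $e_1,e_2,e_3$ of $E=L+\langle x_1\rangle$ with $e_3=x_1$. For $z\in\mathbb C$, set
$$\xi(z)=(1-z^2)e_1+\mathrm i(1+z^2)e_2+2z\,e_3.$$
The squares of these three coordinates sum to zero, and their squared moduli sum to $2(1+|z|^2)^2$. Hence $\operatorname{Re}\xi(z)$ and $\operatorname{Im}\xi(z)$ are orthogonal and both have length $1+|z|^2$. They span a plane $L_z\subset E$, and every real vector $x$ satisfies
$$\|P_{L_z}x\|=\frac{|x^\top\xi(z)|}{1+|z|^2}.$$
A unit normal to $L_z$ within $E$ is
$$\frac{(-2\operatorname{Re}z,\,-2\operatorname{Im}z,\,1-|z|^2)}{1+|z|^2}.$$
As $z$ ranges over the closed unit disc, this normal covers a closed hemisphere. So $L=L_{z_0}$ for some $|z_0|\le1$, and
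$$\operatorname{dist}(x_1,L)=\frac{1-|z_0|^2}{1+|z_0|^2}.$$

Now write $F(L_z)=G(z)\,g(|z|)$, where
$$G(z)=\prod_{i\ge2}|x_i^\top\xi(z)|^{t_i},\qquad g(\rho)=\frac{(2\rho)^{t_1}}{1+\rho^2}.$$
We have $G(z_0)>0$, and $\ln G$ is subharmonic because each $x_i^\top\xi(z)$ is a polynomial. Differentiation shows that $g$ is strictly increasing on $[0,R]$, where $R^2=t_1/(2-t_1)$.

If $|z_0|<R$, the maximum principle gives $z_1$ with $|z_1|=R$ and $G(z_1)\ge G(z_0)$. Then $F(L_{z_1})>F(L)$, a contradiction. Therefore $|z_0|\ge R$, and
$$\operatorname{dist}(x_1,L)\le\frac{1-R^2}{1+R^2}=1-t_1.\qquad\square$$

### A.3 Bounds on $J$

**Lemma A.3.** For every integer $m\ge0$, with $k=\lceil m/h\rceil$,
$$m\ge1+(c-1)\,(J(m)-1),\tag{4}$$
$$m\ge c+\frac{\lfloor H\rfloor}2\,(J(m)-2),\tag{5}$$
$$J(m)\le k+1.1\sqrt k+2.\tag{6}$$

*Proof.* Put $b=c-1\ge3$ and $q=\lfloor H\rfloor$. By the definition of $c$, we have $\cos(\pi/(2b))\le\gamma$, so Lemma A.1 gives $J(b)\le1$. Lemma A.2 with $t_i=1-\gamma$ gives $J(q)\le2$. Moreover,
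$$1-\gamma\le1-\cos\frac{\pi}{2b}\le\frac{\pi^2}{8b^2}\le\frac1{2b},$$
so $q\ge2b$. All three claims hold for $m=0$. Assume $m\ge1$, so that $J(m)\ge1$.

*Proof of (4).* Subadditivity gives $J(ub)\le u$ for every integer $u\ge0$. Taking $u=J(m)-1$ shows that $m>b(J(m)-1)$.

*Proof of (5).* Suppose $J(m)=2u+2$. Since $J(uq+b)\le2u+1$, we have $m\ge uq+c$, which is (5). Suppose instead $J(m)=2u+1$. Since $J(uq)\le2u$,
$$m\ge uq+1=1+\frac q2+\frac q2\,(J(m)-2).$$
This implies (5), because $1+q/2\ge c$.

*Proof of (6).* Embed the unit vectors $x_1,\dots,x_m$ in $\mathbb R^m$, and let $L_0$ be a uniformly random $k$-dimensional subspace. Each $y_i=\|P_{L_0}x_i\|^2$ has mean $k/m\ge1/h$ and variance
$$\frac{2k(m-k)}{m^2(m+2)}\le\frac{2k}{m^2}.$$
Thus $\mathbb E(1/h-y_i)_+\le\frac12\mathbb E|y_i-k/m|\le\sqrt{2k}/(2m)$. Fix $L_0$ with $\sum_i(1/h-y_i)_+\le\sqrt{k/2}$.

Let $z_i=x_i-P_{L_0}x_i$. Only indices with $\|z_i\|>\gamma$ need further treatment. For these, set $t_i=1-\gamma/\|z_i\|$. Then $t_i\le1-\gamma$ and
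$$t_i=\frac{\|z_i\|^2-\gamma^2}{\|z_i\|(\|z_i\|+\gamma)}\le\frac{1/h-y_i}{2\gamma^2}.$$
Their total weight $W$ is therefore at most $\sqrt{k/2}/(2\gamma^2)$.

Place these indices into groups in order, starting a new group whenever the current weight would exceed one. Every group except the last has weight greater than $\gamma$, so there are at most $W/\gamma+1$ groups. For each group, Lemma A.2 applied to the vectors $z_i/\|z_i\|$ gives a subspace of dimension at most two within distance $\|z_i\|(1-t_i)=\gamma$ of each of its $z_i$.

The sum of $L_0$ and these subspaces is within $\gamma$ of every $x_i$. Since $\gamma^2>3/4$, its dimension is at most
$$k+\gamma^{-3}\sqrt{k/2}+2\le k+1.1\sqrt k+2.\qquad\square$$

## B Proof of Theorem 4.4

### B.1 MDP Classes

We use a slight simplification of JPR's constructions. An instance is specified by a unit vector $w$ and a chain of subspaces
$$\mathbb R^d\supseteq B_1\supseteq\dots\supseteq B_\ell=\langle w\rangle$$
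of any finite length. For $a\in\mathcal B$, define a reward $r(a)$ and a point $f(a)\in\mathcal B$ as follows.

- If $|a^\top w|>\gamma$, set $r(a)=(1-\gamma)a^\top w$ and $f(a)=a$.
- Otherwise, let $i$ be the first index with $\|P_{B_i}a\|\le\gamma$. Set $r(a)=0$ and $f(a)=\gamma^{-1}P_{B_i}a$.

Both classes have features $\phi(s,a)=a$ and rewards $r(s,a)=r(a)$.

**Class 1.** The state and action spaces are $\mathcal B$, and $\bar s=0$. Action $a$ leads to state $a$. The target policy is $f$.

**Class 2.** The states are $\mathcal B$ together with a separate state $\bar s$. The actions at $\bar s$ are $\mathcal B$, and the only action at $s\in\mathcal B$ is $s$. Action $a$ leads to state $f(a)$. For PE, the target policy takes action $0$ at $\bar s$.

Both classes satisfy Assumption 4.3. All instances of Class 1 have the same transitions, so a policy-induced batch there is a set of queries known in advance. It therefore suffices to treat policy-free queries.

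### B.2 Realizability

Since $w\in B_i$ for every $i$, both cases of the definition give
$$a^\top w=r(a)+\gamma f(a)^\top w.$$
Thus $Q(s,a)=a^\top w$ solves the Bellman equation of the target policy in Class 1, and of every policy in Class 2. Assumptions 4.1 and 4.2 hold in the respective classes. In Class 2, the optimal action at $\bar s$ is $w$ and $V^\star(\bar s)=1$.

### B.3 Choosing the instance

**Lemma B.1.** In each of these problems, for every deterministic $(1,1/2)$-sound learner with $K$ batches, there is an instance on which $\sum_{k=1}^KJ(n_k)\ge d$.

*Proof.* Allow empty batches, so that there are exactly $K$, and set $B_0=\mathbb R^d$. Suppose we have chosen nonzero subspaces $B_1\supseteq\dots\supseteq B_{k-1}$ with the following property: all instances whose chain begins with them produce the same queries and feedback in the first $k-1$ batches. This holds trivially for $k=1$.

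The learner sends the same $k$-th batch on all these instances. Let its actions be $a_1,\dots,a_{n_k}$. Choose $L\subseteq B_{k-1}$ of dimension at most $J(n_k)$ within distance $\gamma$ of every $P_{B_{k-1}}a_i$. Set $B_k=B_{k-1}\cap L^\perp$. Then
$$\|P_{B_k}a_i\|=\operatorname{dist}(P_{B_{k-1}}a_i,L)\le\gamma,\qquad \dim B_k\ge\dim B_{k-1}-J(n_k).$$

If $B_k=\{0\}$, then $\sum_{i\le k}J(n_i)\ge d$ on any of the instances under consideration, and we are done. Otherwise, consider any chain beginning with $B_1,\dots,B_k$. On it $r(a_i)=0$, and $f(a_i)$ depends only on these $k$ subspaces. The property therefore extends to $k$.

It remains to rule out $B_K\ne\{0\}$. In that case take a unit vector $w\in B_K$. Consider the two instances with chain $(B_1,\dots,B_K,\langle w\rangle)$ and vectors $w$ and $-w$. They have the same feedback and the same target policy, so the learner's output has the same distribution on both.

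For PE, an error below one requires $\widehat Q(\bar s,w)>0$ on the first instance and $\widehat Q(\bar s,w)<0$ on the second. For BPI, it requires $\widehat\pi(\bar s)^\top w>0$ on the first and $\widehat\pi(\bar s)^\top w<0$ on the second. Two disjoint events cannot both have probability greater than $1/2$, which contradicts soundness. $\square$

### B.4 Proof of the three bounds

Take the instance given by Lemma B.1. Summing (4) over the batches gives
$$n\ge K+(c-1)(d-K),$$
which is (1). Summing (5) gives (2).

For (3), let $S=\sum_k\lceil n_k/h\rceil\le n/h+K$. By (6) and Cauchy–Schwarz,
$$d\le S+1.1\sqrt{KS}+2K.$$
If $S\le d$, this gives $S\ge d-1.1\sqrt{Kd}-2K$. The same inequality is immediate if $S>d$. Using $K\le\sqrt{Kd}$,
$$n/h\ge d-1.1\sqrt{Kd}-3K\ge d-5\sqrt{Kd}.\qquad\square$$

## C Proofs of the Upper Bounds

From a query $(s,a)$ with feature $x$, the learner computes
$$v=x-\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}\,\phi(s',\pi(s')).$$
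This vector satisfies $v^\top\theta=r(s,a)$ and $\|x-v\|\le\gamma$.

Let $N$ be the orthogonal complement of all vectors $v$ obtained so far, and let $D=\dim N$. When $D=0$, the equations determine $\theta$ and the learner stops. The *gain* of a batch is the decrease in $D$. It equals the dimension of $L=\operatorname{span}\{P_Nv_i\}$, where $i$ ranges over the batch and $N$ is taken before the batch. Every unit feature $x_i\in N$ in the batch satisfies $\|x_i-P_Nv_i\|\le\gamma$. Hence
$$\operatorname{dist}(x_i,L)\le\gamma,\qquad\text{equivalently}\qquad\|P_Lx_i\|^2\ge1/h.\tag{7}$$

Under Assumption 4.3, any unit vector can be queried up to sign, and signs play no role below. In Class 2 every successor state has a single action. The same learners can therefore be run with BPI feedback, and they recover the optimal action $w$.

### C.1 Proof of Theorem 4.5

We use three kinds of batch.

- **A single query.** One unit vector in $N$ has gain one, by (7).
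- **A fan.** Take unit vectors on $c$ equally spaced lines in a plane inside $N$. The gain is at least two. Otherwise the plane contains a unit vector $u\perp L$, and some query satisfies $|x_i^\top u|\ge\cos(\pi/(2c))>\gamma$, contradicting (7). If $D=1$, a single query replaces the fan.
- **An orthonormal set.** For $m$ orthonormal vectors in $N$, the gain is $\dim L\ge\sum_i\|P_Lx_i\|^2\ge m/h$.

*Part 1.* Send $d-K$ fans and then $2K-d$ single queries. This reaches $D=0$ within $K$ batches, using at most $c(d-K)+2K-d=d+(c-2)(d-K)$ queries.

*Part 3.* In each batch, query an orthonormal basis of $N$. This multiplies $D$ by at most $1-1/h$. Since $(1-1/h)^{K_0}d<1$, at most $K_0$ batches are needed. Each batch costs at most $h$ times its gain, so the total cost is at most $hd$.

*Part 2.* Put $D^*=2(K-K_0)$. While $D>D^*$, query $\min\{D,\lceil h(D-D^*)\rceil\}$ orthonormal vectors in $N$. Each such batch either ends this phase or multiplies $D$ by at most $1-1/h$. The phase therefore lasts at most $K_0$ batches.

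Its last batch costs at most $h(D-D^*)+1$, and each earlier batch costs at most $h$ times its gain. So the phase costs at most $h(d-D^*)+1$. Finish with at most $K-K_0$ fans. The total is at most
$$h(d-D^*)+1+c(K-K_0)\le cK+h(d-2K)+2hK_0.\qquad\square$$

### C.2 Proof of Theorem 4.7

We use the following case of Lemma 2.2 of Dasgupta and Gupta (2003). If $x$ is uniform on the unit sphere of $\mathbb R^D$ and $U$ is a fixed subspace of dimension $1\le k<D$, then
$$\mathbb P\big(\|P_Ux\|^2\ge2k/D\big)\le e^{-k(1-\ln2)/2}<e^{-k/7}.\tag{8}$$

**The learner.** Let $k_0=\lceil7\ln(d/\delta)\rceil$. At the start of a batch, set $k=\lfloor D/(2h)\rfloor$. If $k<k_0$, query a single unit vector in $N$. Otherwise, query $k+1$ independent uniform unit vectors in $N$. If the gain is smaller than the batch size, stop and declare failure.

**Queries.** Before each batch, exactly $d-D$ queries have been made, and the batch has size at most $D$. The total is therefore at most $d$.

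**Failure probability.** Single queries never fail. Consider a random batch, condition on the past, and let $L_i=\operatorname{span}\{P_Nv_1,\dots,P_Nv_i\}$ for $0\le i\le k$. The instance is fixed, so $L_i$ is a function of $x_1,\dots,x_i$ and is independent of $x_{i+1}$.

If $P_Nv_{i+1}\in L_i$, then $\operatorname{dist}(x_{i+1},L_i)\le\gamma$, and so
$$\|P_{L_i}x_{i+1}\|^2\ge1/h\ge2k/D.$$
Enlarging $L_i$ to dimension $k$ and applying (8), this event has probability less than $e^{-k_0/7}\le\delta/d$. A union bound over at most $d$ queries gives a failure probability less than $\delta$.

**Batches.** Each successful random batch multiplies $D$ by at most $1-1/(2h)$, so there are at most $2h\ln d+1$ random batches. Single queries begin only when $D<2hk_0$. The total number of batches is at most
$$2h\ln d+1+14h\ln(d/\delta)+2h\le20h\ln(d/\delta),$$
using $d/\delta\ge2$ and $h>4$. $\square$

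### C.3 Proof of Theorem 4.8

Replacing $\mathbb R^d$ by the span of the features, we may assume they span the space. At the start of a batch, the projected features $P_N\phi$ then form a compact set spanning $N$.

The theorem of Kiefer and Wolfowitz (1960) gives a finitely supported distribution $\mu$ on this set with the following property. Its second-moment matrix $\Sigma$ is invertible on $N$, and $x^\top\Sigma^{-1}x\le D$ on the whole set, with equality on the support of $\mu$.

Put $T=(D\Sigma)^{-1/2}P_N$ and $\psi=T\phi$. Then $\|\psi\|\le1$ everywhere, $\|\psi\|=1$ on the support, and $\mathbb E_\mu\psi\psi^\top=I/D$ on $N$. For queries from the support, the gain is the dimension of $L=\operatorname{span}\{Tv_i\}$. Since $\|\psi_i-Tv_i\|\le\gamma$, we again have $\|P_L\psi_i\|^2\ge1/h$.

*Part 1.* Let $m=\lfloor\eta^2D/h\rfloor+1$. Independent draws from $\mu$ satisfy $\mathbb E(\psi^\top\psi')^2=1/D$. Hence some $m$ support points have a Gram matrix $\Gamma$ with
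$$\|\Gamma-I\|_F^2\le\frac{m(m-1)}{D}\le\frac{\eta^2m}{h}.$$
Query these points, and let $j\le m$ be the gain. The sum $\sum_i\|P_L\psi_i\|^2$ is at most the sum of the $j$ largest eigenvalues of $\Gamma$. Therefore
$$m/h\le j+\sqrt j\,\|\Gamma-I\|_F.$$
If $j\le m/h$, the last term is at most $\eta m/h$. In either case,
$$j\ge(1-\eta)\,\frac mh\ge\frac{\eta^2D}{2h^2}.$$
The first inequality bounds the total number of queries by $hd/(1-\eta)$. The second bounds the number of batches by $1+2h^2\eta^{-2}\ln d$.

*Part 2.* Query $m=\lfloor\eta D/h\rfloor+1$ independent draws from $\mu$. Let $L_i=\operatorname{span}\{Tv_1,\dots,Tv_i\}$ for $0\le i<m$. Query $i+1$ is redundant only if $\|P_{L_i}\psi_{i+1}\|^2\ge1/h$. By Markov's inequality, this has probability at most $hi/D\le\eta$.

The conditional expected gain is thus at least $(1-\eta)m\ge\eta D/(2h)$. The first query of a batch is never redundant, so the learner ends within $d$ batches. Since the gains sum to $d$, the expected number of queries is at most $d/(1-\eta)$.

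After $t$ batches, $\mathbb E D\le d\,e^{-\eta t/(2h)}$. This also bounds the probability that $D\ge1$, which proves the claim on the number of batches. $\square$
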